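# Supervised tensor decomposition from a random start: global convergence and the sharp signal threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor models with side information are commonly fitted by alternating maximum likelihood from a random start. Hu, Lee and Wang analyzed this algorithm for Gaussian responses with a spectral start, and left random initialization open. We determine when a random start works. For an order-$K$ tensor with $p$ features per mode and a generic Tucker core of any fixed rank $(r,\ldots,r)$, the critical signal-to-noise ratio is $p^{K-1}$. Above this exponent, the algorithm finds the factor spaces in a bounded number of sweeps and then converges linearly to the unique global maximum likelihood estimator. Below it, the factors stay asymptotically orthogonal to the truth for every fixed number of sweeps, and for polynomially many sweeps in the Gaussian model. We also give the exact threshold of each individual update. The results cover binary responses, including logits of constant size under Gaussian features. An explicit logistic example shows that a fixed design can create spurious local maxima.

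*Keywords:* Tucker decomposition, Random initialization, Alternating optimization, Exponential family, Phase transition

## 1 Introduction

Brain networks, relational databases and spatio-temporal studies produce data tensors whose modes carry covariates. Hu, Lee and Wang (2022) proposed a supervised decomposition for such data. The entries follow an exponential family, the tensor of natural parameters has low Tucker rank, and its factors are linear combinations of the covariates. The likelihood is not concave. It is, however, a generalized linear model (GLM) in each factor and in the core, so it can be maximized one block at a time.

Whether this procedure finds the estimator that the statistical theory describes has remained largely unknown. Hu et al. bound the error of the global maximizer for a range of exponential families, but their algorithmic guarantee needs Gaussian responses and a spectral, or warm, start. Their simulations show that a random, or cold, start performs equally well, also for binary data. They single out its analysis as an open problem.

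We solve this problem for fixed order and rank. Let each mode have $d$ entities and $p$ features, and let $\Lambda^2$ be the total signal-to-noise ratio. We show that the $s$-th factor update recovers its factor space when $\Lambda^2\gg p^{K-1+1/F_s}$, and misses it entirely when $\Lambda^2\ll p^{K-1+1/F_s}$. Here $F_s$ is an explicit sequence of Fibonacci type. For order-3 tensors the successive thresholds are
$$p^{3},\quad p^{5/2},\quad p^{9/4},\quad p^{15/7},\quad p^{25/12},\ \ldots$$
Above any of these thresholds, the iterates converge linearly to the global maximum likelihood estimator (MLE). No restart, deflation or sample splitting is needed.

The main difficulty is that the early iterates fit noise. They depend strongly on the same noise that enters the next update, while their overlap with the truth is barely above $p^{-1/2}$. We control this dependence through the randomness of the start alone. Run on pure noise, the algorithm is, up to scale, a polynomial map of the start with a sign symmetry, so its factors cannot align with any fixed direction. This reduces the dynamics to a finite-dimensional polynomial recursion, whose nondegeneracy can be checked at one convenient point.

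Three lines of earlier work bear on these results. The first gives guarantees after a data-dependent initialization. It includes Gaussian Tucker models (Zhang and Xia, 2018) and generalized tensor models (Han, Willett and Zhang, 2022; Cai, Li and Xia, 2023). These arguments begin near the truth and do not describe a cold start.

The second line studies random starts in tensor PCA. For a symmetric rank-one signal in Gaussian noise, Richard and Montanari (2014) proved that power iteration succeeds when $\Lambda^2\gg p^K$ and predicted the threshold $p^{K-1}$. Huang et al. (2022) and Wu and Zhou (2024) established that exponent and determined the number of iterations. Ben Arous, Gheissari and Jagannath (2020) studied it for gradient and Langevin dynamics. The exponent $K-1$ is therefore not new. What we add is that it governs likelihood alternation with a general Tucker core and non-Gaussian responses.

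The third line develops low-rank methods for exponential families (Collins, Dasgupta and Schapire, 2001; Hong, Kolda and Duersch, 2020; Wang and Li, 2020). Initialization remains a practical concern there: Kopnina, Matveev and Oseledets (2026) report weak convergence for randomly initialized logistic Tucker fits. We know of no earlier theorem that takes such a fit from a random start to the global MLE.

Section 2 fixes notation and Section 3 describes the model. Section 4 states the algorithm and the results, which Section 5 compares with earlier guarantees. Section 6 contains the proofs, and Section 7 lists what remains open.

## 2 Preliminaries

For an order-$K$ tensor $\mathcal A$, we write $\mathcal A_{(k)}$ for its mode-$k$ unfolding and $\mathcal A\times\{M_k\}$ for $\mathcal A\times_1M_1\cdots\times_KM_K$. A tensor has *rank $r$* if every unfolding has rank $r$. A *core* is an $r\times\cdots\times r$ tensor, and it is *full* if it has rank $r$. The diagonal core with unit diagonal is $\mathcal I$. The adjugate of a square matrix is $\operatorname{adj}$.

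The Frobenius norm is $\|\cdot\|$ and the entrywise $\ell_q$ norm is $\|\cdot\|_q$. The spectral norm $\|\mathcal A\|_\sigma$ is the largest inner product of $\mathcal A$ with a unit rank-one tensor. Its dual is the nuclear norm $\|\mathcal A\|_*$. On tensors of bounded rank, the Frobenius, spectral and nuclear norms are equivalent. Orthogonal projection onto a subspace $L$ is $P_L$. Positive constants $c,C$ do not depend on $d$ or $p$ and may change from line to line.

We use the Gaussian Poincaré inequality in the following form (Pisier, 1986). If $G$ is a standard Gaussian vector, $g$ is a polynomial and $q\ge2$, then
$$\mathbb E|g(G)-\mathbb Eg(G)|^q\le C_q\,\mathbb E\|\nabla g(G)\|^q. \tag{1}$$

## 3 Motivation and model

### 3.1 General framework

Fix $K\ge3$, $r\ge1$ and a full core $\mathcal C^*$. We observe feature matrices $X_k\in\mathbb R^{d\times p}$ and a tensor $\mathcal Y$ with $n=d^K$ entries. Given the features, the entries are independent with densities $\exp\{y\theta-b(\theta)\}$ relative to a base measure. Their natural parameters form the tensor
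$$\Theta^*=\mathcal B^*\times\{X_k\},\qquad \mathcal B^*=\lambda\,\mathcal C^*\times\{M_k^*\}, \tag{2}$$
where $\lambda>0$ and each $M_k^*\in\mathbb R^{p\times r}$ has orthonormal columns. The mean function is $f=b'$, and the total signal-to-noise ratio is
$$\Lambda^2=\lambda^2d^K .$$

We assume that $b$ is finite on $\mathbb R$, that $b''>0$, and that each derivative of $b$ of order at least two is bounded. This covers the unit-variance Gaussian family and every nondegenerate family with bounded support, including the Bernoulli and binomial families.

### 3.2 Three settings

**Assumption 1.** The dimensions satisfy $p\le d$ and $p\to\infty$, and one of the following holds.

- **A1 (Gaussian responses).** Here $b(\theta)=\theta^2/2$. The $X_k$ are deterministic, and the singular values of $X_k/\sqrt d$ lie in $[c,C]$.
- **A2 (Gaussian features).** The $X_k$ are independent with i.i.d. $N(0,1)$ entries, and $p\le\kappa d$ for a fixed $\kappa<1$. Moreover $\lambda\le C$ and $\lambda p/d\to0$.
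- **A3 (Incoherent fixed features).** The $X_k$ are as in A1, their rows $x$ satisfy $\|x\|^2\le Cp$ and $\|M_k^{*T}x\|\le C$, and $\lambda\to0$. In the objective, $b$ is continued as a quadratic outside a fixed interval $[-\alpha,\alpha]$, keeping $b''$ continuous.

With $X_k=\sqrt d\,I$, setting A1 is Tucker tensor SVD, and A3 includes binary tensor decomposition without features. The continuation in A3 plays the role of the usual max-norm constraint.

Setting A2 uses the exact likelihood with no such constraint. It allows weak effects with $p$ proportional to $d$. It also allows effects of constant size with $p=o(d)$, in which case the link is far from linear over the range of $\Theta^*$.

**Definition 1.** A core has *invertible slices* if, for every pair of modes, some contraction with vectors on the other $K-2$ modes is an invertible matrix.

Almost every core has invertible slices. So does the core of every CP model whose $r$ components are linearly independent in each mode. The property is preserved by invertible changes of basis.

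## 4 Estimation

### 4.1 Rank-constrained MLE and the cold start

Let $\mathbb X_k$ be the column space of $X_k$, and let $\mathbb X=\mathbb X_1\otimes\cdots\otimes\mathbb X_K$. The MLE $\hat\Theta=\hat{\mathcal B}\times\{X_k\}$ maximizes
$$\ell(\Theta)=\langle\mathcal Y,\Theta\rangle-\sum_{i_1,\ldots,i_K}b(\theta_{i_1\ldots i_K})$$
over tensors in $\mathbb X$ whose unfoldings have rank at most $r$.

For $\Theta\in\mathbb X$ of rank $r$, define
$$L_k(\Theta)=\{\Theta\times_kE:\operatorname{range}(E)\subset\mathbb X_k\},\qquad L_0(\Theta)=\bigotimes_k\operatorname{range}(\Theta_{(k)}).$$
These are the linear spaces obtained by freeing the $k$-th factor and the core, respectively.

**Algorithm 1 (Alternating GLM from a cold start).**

1. Draw independent Haar matrices $M_k^0\in\mathbb R^{p\times r}$. Independently, draw a core $\mathcal C^0$ from a fixed density. Set $\Theta=\mathcal C^0\times\{X_kM_k^0\}$.
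2. For sweeps $t=1,2,\ldots$:
   - for $k=1,\ldots,K$, replace $\Theta$ by the maximizer of $\ell$ on $L_k(\Theta)$;
   - replace $\Theta$ by the maximizer of $\ell$ on $L_0(\Theta)$, and call the result $\Theta^{(t)}=\mathcal B^{(t)}\times\{X_k\}$.

This is Algorithm 1 of Hu et al. (2022), whose QR steps change only the parametrization. A run is *well defined* if all its maximizers exist and have rank $r$.

### 4.2 Accuracy from a cold start

Number the factor updates $s=1,2,\ldots$, so that update $s$ concerns the mode $k\equiv s\pmod K$. Let $\Pi_s$ project onto the mode-$k$ column space after update $s$, and let $\Pi_k^*$ project onto the range of $X_kM_k^*$. The *overlap* is
$$\omega_s=r^{-1}\operatorname{tr}(\Pi_s\Pi_k^*)\in[0,1].$$
It equals one when the spaces coincide and zero when they are orthogonal. Define
$$F_s=0\quad(s\le0),\qquad F_s=1+F_{s-1}+\cdots+F_{s-K+1}\quad(s\ge1).$$
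For $K=3$ the sequence is $1,2,4,7,12,20,\ldots$.

**Theorem 4.1 (Threshold of each update).** Suppose Assumption 1 holds, and fix $s\ge1$.

(a) If $\Lambda^2/p^{K-1+1/F_s}\to\infty$, and either $s=1$ or $\mathcal C^*$ has invertible slices, then $\omega_s\to1$ in probability.

(b) If $\Lambda^2/p^{K-1+1/F_s}\to0$, then $\omega_s\to0$ in probability.

In both cases the run is well defined through update $s$ with probability tending to one.

To see where $F_s$ comes from, let $m_s$ be the size of the cosines after update $s$. They start at $p^{-1/2}$. While they are small, an update sees a signal of size $\Lambda m_{s-1}\cdots m_{s-K+1}$ against noise of size $\sqrt p$, and $m_s$ is the ratio of the two. Taking logarithms gives the recursion.

**Theorem 4.2 (Global convergence).** Assume the conditions of Theorem 4.1(a), and put $t_0=1+\lceil(s-1)/K\rceil$. There are constants $C$ and $\rho\in(0,1)$ such that the following holds with probability tending to one. The whole run is well defined, the MLE exists and is unique, and
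$$\|\hat{\mathcal B}-\mathcal B^*\|^2\le\frac{Cp}{d^K},\qquad \|\mathcal B^{(t)}-\hat{\mathcal B}\|\le C\lambda\rho^{\,t-t_0}\quad\text{for all }t\ge t_0 .$$

Since $F_s$ grows geometrically, the theorem applies to a generic core whenever $\Lambda^2\ge p^{K-1+\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$, with $t_0=O(\log(1/\varepsilon))$. A further $O(\log(\Lambda^2/p))$ sweeps reach the statistical error. If $\Lambda^2/p^K\to\infty$, then $t_0=1$ for every full core.

For binary data with Gaussian features, effects of constant size and $p=o(d)$, a single sweep therefore finds all factor spaces. For binary data without features, the theorem covers logits of size $d^{-1/2+\varepsilon}\le\lambda=o(1)$.

### 4.3 Limits of the cold start

When $\Lambda^2=O(p^{K-1})$, Theorem 4.1(b) rules out every fixed number of sweeps. For Gaussian responses the obstruction lasts longer and survives restarts.

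**Theorem 4.3 (Failure below the threshold).** Assume A1, and draw the $M_k^*$ independently from the Haar measure. Run Algorithm 1 from any number of starts that are independent of $(\mathcal Y,M_1^*,\ldots,M_K^*)$, using $T$ sweeps in total. Report one iterate, chosen from the iterates and their likelihoods. If $T\Lambda^2/p^{K-1}\to0$, then its overlap tends to zero in probability in every mode.

A warm start succeeds in the Gaussian model once $\Lambda^2\ge Cp^{K/2}$ (Zhang and Xia, 2018; Hu et al., 2022). The two starts thus behave differently at every exponent between $K/2$ and $K-1$.

For effects of constant size, a well-conditioned design is not enough.

**Proposition 4.1 (A trap in a factorial design).** For every $K\ge3$ there is a logistic model with $r=3$, $p=4$, $\lambda=1$ and $\pm1$ features satisfying $X_k^TX_k=dI$, with the following property. If $\mathcal C^0$ is standard Gaussian, then along multiples $d$ of 8,
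$$\liminf_{d\to\infty}\ \mathbb P\big(\|\mathcal B^{(t)}-\mathcal B^*\|\ge1/2\text{ for all }t\big)>0 .$$

In this example the link creates an interaction of the true factors, and that interaction is one of the available features. Under Gaussian features with $p=o(d)$, such nonlinear terms are asymptotically orthogonal to the feature space. This is a tensor form of the observation of Brillinger (1982) and Li and Duan (1989).

## 5 Connection to other tensor methods

Table 1 expresses the closest guarantees on our scale.

| Work | Signal | Responses | Start | Signal level $\Lambda^2$ |
|---|---|---|---|---|
| Zhang and Xia; Hu et al. | Tucker | Gaussian | spectral | $p^{K/2}$ suffices |
| Richard and Montanari | symmetric, rank one | Gaussian | random | $p^K$ suffices |
| Huang et al.; Wu and Zhou | symmetric spikes | Gaussian | random | exponent $K-1$ |
| This paper | Tucker | exponential family | random | exponent $K-1$, with each update resolved |

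*Table 1. Guarantees for power-type and alternating iterations.*

Power iteration follows one vector. Algorithm 1 must keep $r$ directions alive in every mode while it refits a core that is, at first, mostly noise. It also solves a nonlinear score equation at each step.

Sharp analyses of power iteration rely on Gaussian conditioning of the noise. Our proof of Theorems 4.1 and 4.2 uses the noise only through an upper bound on its spectral norm and a lower bound on its Frobenius norm. For least squares, both theorems therefore hold for any dependent or deterministic noise that satisfies Proposition 6.1(a) and is independent of the start. Sign symmetry was used in a different way by Chen et al. (2019) to study randomly initialized phase retrieval.

## 6 Proofs

### 6.1 Proofs of Theorems 4.1 and 4.2

We state six propositions and deduce the theorems. The propositions are proved in Section 6.3.

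It suffices to prove each limit along a further subsequence of an arbitrary subsequence. Under A2 we may thus assume $\lambda\to\lambda_0$. We call $\lambda_0>0$ the *strong case*; there $p/d\to0$.

Write the polar decomposition $X_kM_k^*/\sqrt d=U_k^*T_k$, where $U_k^*$ has orthonormal columns. Under A2, $T_k\to I$ in probability. Otherwise we may assume that $T_k$ converges to an invertible matrix. Let $P_k$ and $P$ project onto $\mathbb X_k$ and $\mathbb X$, and set
$$\bar{\mathcal Y}=P(\mathcal Y-f(0)),\qquad \mathcal N=P(\mathcal Y-f(\Theta^*)),\qquad h(x)=f(x)-f(0)-f'(0)x .$$
For a core $\mathcal D$, let $\Psi(\mathcal D)=\mathbb E[f(\langle\mathcal D,z\rangle)z]$, where $z=z_1\otimes\cdots\otimes z_K$ and the $z_k$ are independent $N(0,I_r)$ vectors.

**Proposition 6.1 (Properties of the data).** There are a full core $\mathcal S$ and a deterministic sequence $\epsilon\to0$ such that, with probability tending to one:

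(a) The singular values of $X_k/\sqrt d$ lie in $[c,C]$. Also $\|\mathcal N\|_\sigma\le C\sqrt p$ and $\|\mathcal N\|\ge cp^{K/2}$.

(b) $\bar{\mathcal Y}=\Lambda(\mathcal S\times\{U_k^*\}+\mathcal R)+\mathcal N$ with $\|\mathcal R\|_*\le\epsilon$. Outside the strong case, $\mathcal S$ has invertible slices if $\mathcal C^*$ does.

(c) For each $a>0$ there is $c_a>0$ such that $c_a\|\Delta\|^2\le-\nabla^2\ell(\Theta)[\Delta,\Delta]\le C\|\Delta\|^2$ whenever $\Delta\in\mathbb X$ and $\|\Theta\|\le a\sqrt n$. Under A1 and A3 this holds uniformly in $\Theta$.

(d) Under A2 and A3, $\sum_i(P_k)_{ii}^2\le Cp^2/d$ and $\|U_k^*\|_4\le Cd^{-1/4}$.

(e) In the strong case, $\mathcal S=\Psi(\lambda_0\mathcal C^*)/\lambda_0$, and for all $\|\mathcal D\|\le1/\epsilon$,
$$\big\|n^{-1/2}Pf(\sqrt n\,\mathcal D\times\{U_k^*\})-\Psi(\mathcal D)\times\{U_k^*\}\big\|\le\epsilon .$$

From now on, fix any sequence of data sets with these properties. Probabilities refer only to the start.

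**The noise path.** Write $M_k^0=G_k(G_k^TG_k)^{-1/2}$ with $G_k$ standard Gaussian, and absorb the matrices $(G_k^TG_k/p)^{-1/2}=I+o_P(1)$ into the core. Because $\mathcal C^0$ has a density, this changes the joint law of the core and the $G_k$ by $o(1)$ in total variation. Updates ignore the scale of the current tensor. We may therefore start from the core $\mathcal C^0$ and the factors
$$\Xi_{k-K}=X_kG_k/\sqrt{dp},\qquad k=1,\ldots,K .$$

Factors are indexed by time. At update $s$, in mode $k$, the other modes hold $\Xi_{s-1},\ldots,\Xi_{s-K+1}$. We write $\Xi_{[s]}$ for their Kronecker product in mode order, and use the same notation for other matrix sequences. We write $U^*$ for the $U_k^*$ of the relevant mode.

Given $\mathcal T\in\mathbb X$, consider the factor step
$$V=\Xi_{[s]}\mathcal C_{(k)}^T,\qquad \Xi_s=\mathcal T_{(k)}V,\qquad \mathcal C\leftarrow\mathcal C\times_k\operatorname{adj}(V^TV). \tag{3}$$
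When $K$ divides $s$, it is followed by the core step
$$\mathcal J_s=\mathcal T\times\{\Xi_j^T\},\qquad \mathcal C\leftarrow\mathcal J_s\times\{\operatorname{adj}(\Xi_j^T\Xi_j)\}, \tag{4}$$
where $j$ runs over the $K$ current factors.

If the current tensor $\mathcal C\times\{\Xi_j\}$ has rank $r$, these steps return a positive multiple of the projection of $\mathcal T$ onto $L_k$ and $L_0$, respectively. Using adjugates in place of inverses makes the steps polynomial. The *noise path* is this recursion with $\mathcal T=\mathcal N/\sqrt p$, and $\Xi_s,\mathcal J_s$ henceforth refer to it.

**Proposition 6.2 (The noise path).** Fix $s$ and $q\ge2$.

(a) Conditionally on $\mathcal C^0$, and uniformly for $\mathcal C^0$ in bounded sets, the factors and cores through update $s$ have bounded $q$-th moments. For every deterministic vector $w$,
$$\big(\mathbb E\|w^T\Xi_s\|^q\big)^{1/q}\le C\|P_kw\|/\sqrt p . \tag{5}$$
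For $s\ge1$, the same bound holds with $\mathcal T_{(k)}\Xi_{[s]}$ in place of $\Xi_s$.

(b) Along a subsequence, there are polynomial maps $\bar\Gamma_s,\bar{\mathcal J}_s$ such that
$$\Xi_s^T\Xi_s=\bar\Gamma_s(\mathcal C^0)+o_P(1),\qquad \mathcal J_s=\bar{\mathcal J}_s(\mathcal C^0)+o_P(1).$$
For $s\le0$, $\bar\Gamma_s$ is a constant positive multiple of $I$.

(c) $\bar\Gamma_s(\mathcal I)$ and $\bar{\mathcal J}_s(\mathcal I)$ are nonzero multiples of $I$ and $\mathcal I$.

**The limit recursion.** Put $\vartheta=\Lambda p^{-(K-1)/2}$, and suppose for now that $\vartheta\to\infty$. Let $m_s=p^{-1/2}$ for $s\le0$. For $s\ge1$ let
$$\mu_s=\frac{\Lambda m_{s-1}\cdots m_{s-K+1}}{\sqrt p},\qquad m_s=\frac{\mu_s}{1+\mu_s},\qquad \sigma_s=\sqrt p\,(1+\mu_s).$$
Pass to a subsequence along which every $m_s$ has a limit $\beta_s$.

We have $m_1/m_0\to\infty$ and $\mu_{s+1}/\mu_s=m_s/m_{s+1-K}$. Induction gives three facts:

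- The sequence $m_s$ is nondecreasing in $s$ for large $p$.
- If $\beta_{s-1}=0$, then $m_{s-1}=o(m_s)$ and $\mu_s\sim\vartheta^{F_s}/\sqrt p$.
- If $s_*$ is the first index with $\beta_{s_*}>0$, then $\beta_s=1$ for all $s>s_*$.

Consequently,
$$\vartheta^{F_s}/\sqrt p\to\infty\ \Rightarrow\ \beta_s=1,\qquad \vartheta^{F_s}/\sqrt p\to0\ \Rightarrow\ \beta_s=0. \tag{6}$$

The *limit recursion* starts from the core $\mathcal C^0$ and the matrices $A_j=\sqrt p\,U^{*T}\Xi_j$ and $\Gamma_j=\bar\Gamma_j$, for $j\le0$. Its factor step is
$$\begin{gathered}A_s=\mathcal S_{(k)}A_{[s]}\mathcal C_{(k)}^T,\qquad \Gamma_s=(1-\beta_s)^2\bar\Gamma_s(\mathcal C^0)+\beta_s^2A_s^TA_s,\\ H_s=\mathcal C_{(k)}\Gamma_{[s]}\mathcal C_{(k)}^T,\qquad \mathcal C\leftarrow\mathcal C\times_k\operatorname{adj}H_s .\end{gathered} \tag{7}$$
When $K$ divides $s$, its core step is
$$\mathcal C\leftarrow\big[(1-\beta_s)^2\bar{\mathcal J}_s(\mathcal C^0)+\beta_s^2\,\mathcal S\times\{A_j^T\}\big]\times\{\operatorname{adj}\Gamma_j\}. \tag{8}$$
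All these quantities are polynomials in the starting values $(\mathcal C^0,A_{1-K},\ldots,A_0)$. We call the recursion *nondegenerate through $s$* if, for almost all starting values, all its cores are full and all $\Gamma_j$ are invertible up to that point. This includes the core step after update $s$, if there is one.

**Proposition 6.3 (Nondegeneracy).**

(a) If $\beta_s=0$, the recursion is nondegenerate through $s$, whatever $\mathcal S$ is.

(b) Suppose $\mathcal S$ is full. Suppose also that either $\beta_1=1$, or some $\beta_j$ is positive and $\mathcal S$ has invertible slices. Then the recursion is nondegenerate through every $s$, and every $A_s$ is invertible for almost all starting values.

The initial $A_j$ are Gaussian, independent of $\mathcal C^0$, with covariances between $cI$ and $CI$. The density of the starting values is therefore bounded by one fixed integrable function. It follows that every inverse supplied by Proposition 6.3 is $O_P(1)$.

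**Proposition 6.4 (Tracking the algorithm).** Let $\mathcal S$ be any core for which the decomposition in Proposition 6.1(b) holds. Suppose that $\vartheta\to\infty$ and that the recursion is nondegenerate through $s$. Under A2 or A3, suppose also that $\sigma_s=o(\sqrt n)$.

Then, with probability tending to one, the run is well defined through update $s$. Its iterates are nonzero multiples of tensors $\mathcal C\times\{U_j\}$, where each core is within $o_P(1)$ of the corresponding limit core, and
$$U_j=(1-m_j)\Xi_j+m_jU^*A_j+o_P(m_j),\qquad1\le j\le s. \tag{9}$$

**Proposition 6.5 (The nonlinear update).** In the strong case, the first $K$ updates are well defined with probability tending to one, and $\omega_1,\ldots,\omega_K\to1$ in probability.

**Proposition 6.6 (Local convergence).** Suppose $\Lambda/\sqrt p\to\infty$. There are constants $\eta_0>0$, $C$ and $\rho<1$ such that the following holds for large $p$. The MLE exists, is unique, and satisfies $\|\hat\Theta-\Theta^*\|\le C\sqrt p$.

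Suppose that, just before the core update of sweep $t_0$, the iterate has rank $r$ and all its principal angles to the true factor spaces have sine at most $\eta\le\eta_0$. Then all later updates are well defined and lie within $C(\eta\Lambda+\sqrt p)$ of $\Theta^*$. Moreover $\|\Theta^{(t)}-\hat\Theta\|\le C\Lambda\rho^{t-t_0}$ for $t\ge t_0$.

*Proof of Theorems 4.1(a) and 4.2.* The hypothesis says that $\vartheta^{F_s}/\sqrt p\to\infty$. By (6), $\beta_j=1$ for all $j\ge s$.

Outside the strong case, Proposition 6.3(b) applies. Under A2 and A3 we then have $\sigma_j\le\sqrt p+\Lambda=o(\sqrt n)$. Proposition 6.4 gives $U_j=U^*A_j+o_P(1)$ for every fixed $j\ge s$, and $A_j^{-1}=O_P(1)$. Hence $\omega_j\to1$. Every update of sweep $t_0$ has index at least $s$, so Proposition 6.6 applies at that sweep.

In the strong case, Propositions 6.5 and 6.6 apply at the first sweep, with $\eta=o_P(1)$. They give $\omega_j\to1$ for every $j$, together with linear convergence.

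Finally, $\|\mathcal B\times\{X_k\}\|\asymp\sqrt n\,\|\mathcal B\|$, which converts the bounds on $\Theta$ into the stated bounds on $\mathcal B$. ∎

*Proof of Theorem 4.1(b).* First suppose $\vartheta\to\infty$. Then $\beta_s=0$ by (6), and $\sigma_s\sim\sqrt p=o(\sqrt n)$. Propositions 6.3(a) and 6.4 give $U_s=\Xi_s+o_P(1)$ and $(U_s^TU_s)^{-1}=O_P(1)$. By (5), $U^{*T}U_s=o_P(1)$, so $\omega_s\to0$.

If $\vartheta$ is bounded, rewrite Proposition 6.1(b) with $p^{(K-1)/2}\log p$ in place of $\Lambda$ and with $\mathcal S=0$. The whole signal moves into $\mathcal R$, whose nuclear norm still tends to zero. The first case now applies. ∎

### 6.2 Proofs of Theorem 4.3 and Proposition 4.1

*Proof of Theorem 4.3.* We use the standard information bound for adaptive linear measurements, as in Arias-Castro, Candès and Davenport (2013).

Each update returns $P_L\mathcal Y$ for an adaptively chosen subspace $L$. By Gram–Schmidt, the whole procedure is determined by its starts and by the coordinates of $\mathcal Y$ along at most $T(Krp+r^K)$ adaptively chosen orthonormal tensors $w_i$. Let $Q_\Theta$ be the law of this record when the mean is $\Theta$. The chain rule gives
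$$\operatorname{KL}(Q_0\,\|\,Q_{\Theta^*})=\tfrac12\,\mathbb E_{Q_0}\sum_i\langle w_i,\Theta^*\rangle^2 .$$

Under the Haar prior, the second moment matrix of $\operatorname{vec}(\mathcal B^*)$ is $\|\mathcal B^*\|^2p^{-K}I$. Thus $\mathbb E\langle w,\Theta^*\rangle^2\le C\Lambda^2p^{-K}$ for every unit $w$. The prior average of the divergence is at most $CT\Lambda^2/p^{K-1}\to0$.

Under $Q_0$, the reported spaces are independent of the $M_k^*$. Since $\mathbb E\,\Pi_k^*\preceq(C/p)I$, their expected overlaps are $O(1/p)$. Pinsker's inequality completes the proof. ∎

*Proof of Proposition 4.1.* Let $\chi_1,\chi_2,\chi_3$ be the main-effect columns of a replicated $2^3$ factorial design, and let $\chi_4$ be their entrywise product. Take $X_k=[\chi_1,\ldots,\chi_4]$, put $e_i=\chi_i^{\otimes K}$, and set $\Theta^*=e_1+e_2+e_3$.

At a uniformly chosen entry, $e_1,e_2,e_3$ are independent signs and $e_4=e_1e_2e_3$. The function $g=f-1/2$ is odd, so
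$$g(\Theta^*)=\frac{g(3)+g(1)}4\,(e_1+e_2+e_3)+\frac{g(3)-3g(1)}4\,e_4 .$$
Both coefficients are nonzero, because $g$ is positive and strictly concave on $(0,\infty)$.

As a function of $\mathcal B$, we have $\ell/n=\ell_\infty(\mathcal B)+\langle\mathcal E,\mathcal B\rangle$ with $\mathcal E=o_P(1)$. The function $\ell_\infty$ does not depend on $d$, is strictly concave, and is maximal at $\mathcal B^*$. Let $\Theta^\dagger=c_1e_1+c_2e_2+c_4e_4$ maximize it on the span of $e_1,e_2,e_4$, and let $\mathcal B^\dagger$ be its coefficient tensor.

The signs $e_1,e_2,e_4$ are also independent. If some $c_i$ vanished, $f(\Theta^\dagger)$ would be orthogonal to $e_i$, contradicting the score equation. So $\mathcal B^\dagger$ has rank 3.

The residual $f(\Theta^*)-f(\Theta^\dagger)$ is odd in $(e_1,e_2,e_3)$ and orthogonal to $e_1,e_2,e_4$. It is therefore a multiple of $e_3$. In particular, every block update fixes $\mathcal B^\dagger$ when $\mathcal E=0$.

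Let $\mathcal B$ have rank 3 and lie near $\mathcal B^\dagger$. The third coordinate vector has a projection of size $O(\|\mathcal B-\mathcal B^\dagger\|)$ on each factor space of $\mathcal B$. Hence $|\mathcal B_{3\ldots3}|\le C\|\mathcal B-\mathcal B^\dagger\|^K$. As $K\ge3$, there is $\delta\in(0,1/2)$ such that, for all rank-3 tensors with $\|\mathcal B-\mathcal B^\dagger\|\le\delta$,
$$\ell_\infty(\mathcal B)\le\ell_\infty(\mathcal B^\dagger)-c\|\mathcal B-\mathcal B^\dagger\|^2 .$$

The updates are continuous in $(\mathcal B,\mathcal E)$ at $(\mathcal B^\dagger,0)$. Choose $\delta'<\delta$ so that, for small $\mathcal E$, they send the $\delta'$-ball into the $\delta$-ball. Consider the rank-3 points of the $\delta$-ball at which $\ell/n$ is at least its value at $\mathcal B^\dagger$ minus $c\delta'^2/2$. For small $\mathcal E$, this set lies in the $\delta'$-ball. It is then invariant, because updates do not decrease $\ell$.

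The set also contains a fixed relative neighborhood of $\mathcal B^\dagger$, which the start hits with a fixed positive probability. Since $\|\mathcal B^\dagger-\mathcal B^*\|\ge1$, the claim follows. ∎

### 6.3 Auxiliary results

*Proof of Proposition 6.1.* (a) The singular value bounds under A2 are standard (Vershynin, 2018). Given the features, the entries of $\mathcal Y-f(\Theta^*)$ are independent, centered and uniformly sub-Gaussian, since $b''$ is bounded. A union bound over nets of the unit spheres of the $\mathbb X_k$ gives the spectral bound.

Conditionally on the features, $\|\mathcal N\|^2$ has variance $O(p^K)$ and mean
$$\sum_{i_1,\ldots,i_K}b''(\theta^*_{i_1\ldots i_K})\prod_k(P_k)_{i_ki_k}.$$
Under A1 and A3, the values of $b''$ in this sum are bounded below, so the mean is at least $cp^K$. Under A2, keep only the rows $x_i$ with $\|M_k^{*T}x_i\|\le1$. Since $(P_k)_{ii}\ge c\|x_i\|^2/d$, their leverages sum to at least $cp$ with probability tending to one. The mean is again at least $cp^K$. Chebyshev's inequality gives the Frobenius bound.

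(c) Only the lower bound under A2 needs proof. By Kashin's theorem (Kashin, 1977; Szarek, 1978), a uniformly random subspace of dimension at most $\kappa d$ satisfies $\|u\|_1\ge c\sqrt d\,\|u\|$ for all its elements, with probability tending to one.

This property tensorizes, as in Indyk and Szarek (2010). Suppose the columns and rows of a matrix $\Delta$ satisfy $\|u\|_1\ge c_1\|u\|$ and $\|u\|_1\ge c_2\|u\|$, respectively. Minkowski's inequality gives
$$\|\Delta\|_1\ge c_1\sum_j\|\Delta_{\cdot j}\|\ge c_1\Big(\sum_i\|\Delta_{i\cdot}\|_1^2\Big)^{1/2}\ge c_1c_2\|\Delta\| .$$
Thus $\|\Delta\|_1\ge c\sqrt n\,\|\Delta\|$ on $\mathbb X$.

If $\|\Theta\|\le a\sqrt n$, the entries with $|\theta|>\tau$ contribute at most $(a/\tau)\sqrt n\,\|\Delta\|$ to $\|\Delta\|_1$. Take $\tau=2a/c$. The remaining entries then carry at least $c^2\|\Delta\|^2/4$ of the squared norm, and $b''$ is bounded below on $[-\tau,\tau]$.

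(d) We have $(P_k)_{ii}\le C\|x_i\|^2/d$. Both bounds follow from the row conditions under A3, and from Chebyshev's inequality under A2.

(b) and (e). Outside the strong case, take $\mathcal S=f'(0)\,\mathcal C^*\times\{\lim T_k\}$. Since $P$ does not increase nuclear norms, it suffices to show $\|h(\Theta^*)\|_*=o_P(\Lambda)$. Under A1, $h=0$.

Under A3, the $j$-th entrywise power of $\Theta^*$ has nuclear norm at most $(C\lambda)^j\sqrt n$. The function $h$ is analytic near zero and vanishes there to second order. Hence $\|h(\Theta^*)\|_*=O(\lambda^2\sqrt n)=o(\Lambda)$.

Under A2, the rows of $Z_k=X_kM_k^*$ are independent $N(0,I_r)$ vectors. Let $g$ be a smooth function on $(\mathbb R^r)^K$ with polynomially bounded derivatives. Expand it in orthonormal Hermite polynomials as $g=\sum_\nu g_\nu\prod_k\mathrm{He}_{\nu_k}(z_k)$. Applying powers of the Ornstein–Uhlenbeck generator gives $|g_\nu|\le C_m(1+|\nu|)^{-m}$ for every $m$, with constants depending only on the derivative bounds. The tensor of values of $g$ at the rows of the $Z_k$ is
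$$\sqrt n\sum_\nu g_\nu\bigotimes_kv_{k,\nu_k},\qquad v_{k,\nu_k}=\mathrm{He}_{\nu_k}(Z_k)/\sqrt d,\qquad\mathbb E\|v_{k,\nu_k}\|^2=1. \tag{10}$$
If $\lambda\to0$, apply this to $g=h(\lambda\langle\mathcal C^*,z\rangle)/\lambda^2$, whose derivative bounds are uniform in $\lambda$. We get $\mathbb E\|h(\Theta^*)\|_*\le C\lambda^2\sqrt n$.

In the strong case, apply (10) to $g=f(\langle\mathcal D,z\rangle)$ with $\mathcal D$ bounded. When $|\nu_k|\ne1$, the vector $X_k^T\mathrm{He}_{\nu_k}(Z_k)$ is a sum of $d$ independent centered vectors, each with second moment $O(p)$. Hence $\|P_kv_{k,\nu_k}\|^2=O_P(p/d)=o_P(1)$.

The tail of the series is uniformly small in expected nuclear norm. After applying $P$, only the terms with all $|\nu_k|=1$ therefore survive, and they sum to $\Psi(\mathcal D)\times\{Z_k\}$. The same argument removes the constant $f(0)$.

Since $Z_k/\sqrt d=U_k^*+o_P(1)$, this proves (b), and it proves (e) for each fixed $\mathcal D$. Both terms in (e) are uniformly Lipschitz in $\mathcal D$. The convergence is thus uniform on bounded sets, and hence on balls of slowly growing radius.

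It remains to see that $\Psi(\mathcal D)$ is full when $\mathcal D$ is. Write $\langle\mathcal D,z\rangle=z_k^Tw$, where $w$ depends on the other modes. For $x\ne0$, Gaussian integration by parts gives
$$x^T\Psi(\mathcal D)_{(k)}\mathcal D_{(k)}^Tx=\mathbb E\big[f'(z_k^Tw)(x^Tw)^2\big]>0 .$$
∎

*Proof of Proposition 6.2.* We have $\|\mathcal T_{(k)}\Xi_{[s]}\|\le\|\mathcal T\|_\sigma\prod_j\|\Xi_j\|$ and $\|\mathcal T\|_\sigma\le C$. Each quantity in (3) and (4) is therefore built from a bounded number of multilinear maps of bounded norm. Its size, and the operator norm of its derivative in the initial factors, are bounded by a fixed polynomial in $\|\mathcal C^0\|$ and the norms of the initial factors.

The latter norms have bounded moments, and the map from the $G_k$ to the initial factors has norm $O(p^{-1/2})$. By (1), every unit linear functional of such a quantity is within $O(p^{-1/2})$ of its conditional mean in $L^q$.

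The conditional means of $\Xi_s^T\Xi_s$ and $\mathcal J_s$ are polynomials in $\mathcal C^0$ with bounded degree and bounded coefficients. A diagonal subsequence gives (b). For $s\le0$ the mean is $\operatorname{tr}(X_k^TX_k)I/(dp)$.

The recursion is equivariant under changes of basis. For orthogonal $r\times r$ matrices $D_k$, replace $\mathcal C^0$ by $\mathcal C^0\times\{D_k^T\}$ and multiply the initial mode-$k$ factor on the right by $D_k$. Every later core and factor is transformed in the same way. If the $D_k$ fix $\mathcal C^0$, the conditional law of the path is unchanged.

Taking $D_k=-I$ in two modes fixes every core. Hence $\Xi_s$ and $\mathcal T_{(k)}\Xi_{[s]}$ have conditional mean zero. Their columns lie in $\mathbb X_k$, which proves (a).

For (c), take $\mathcal C^0=\mathcal I$. This core is fixed by a common permutation in all modes, and by changing the sign of one coordinate in two modes. These symmetries force $\bar\Gamma_s(\mathcal I)=\gamma_sI$ and $\bar{\mathcal J}_s(\mathcal I)=\gamma_s'\mathcal I$. Independence of the initial factors gives
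$$\mathbb E\|\Xi_1\|^2\ge c\,p^{-(K-1)}\|\mathcal T\|^2\ge c,$$
so $\gamma_1>0$.

Suppose all the constants before some step are nonzero. With probability tending to one, the path then has rank $r$ before that step, and its tensors are multiples of the successive least squares projections of $\mathcal T$. Each projection is onto a subspace containing the previous projection, so their norms are nondecreasing. The first norm is bounded below because $\gamma_1>0$. If the next constant vanished, the next projection would tend to zero in probability, a contradiction. ∎

*Proof of Proposition 6.3.* Through any fixed update, each requirement is the nonvanishing of a polynomial in the starting values. It suffices to exhibit one good starting point. For (a), take $\mathcal C^0=\mathcal I$ and use Proposition 6.2(c).

For (b), call a state *aligned* if its current $A_j$ and $\Gamma_j$ are invertible and its core is a nonzero multiple of $\mathcal S\times\{\Gamma_j^{-1}A_j^T\}$. A core step with $\beta_s=1$ produces an aligned state whenever those matrices are invertible.

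A factor step with $\beta_s=1$ preserves alignment. To check this, put
$$E=\Gamma_{s-K}^{-1}A_{s-K}^T,\qquad B=\mathcal S_{(k)}A_{[s]}\Gamma_{[s]}^{-1}A_{[s]}^T\mathcal S_{(k)}^T\succ0 .$$
Up to nonzero scalars, $A_s=BE^T$ and $H_s=EBE^T$. So $A_s$ is invertible, and $H_s^{-1}E$ is a multiple of $A_s^{-1}=\Gamma_s^{-1}A_s^T$, as required.

*Case 1: $\beta_1=1$.* Start from $\mathcal C^0=\mathcal S$ and $A_j=I$. This state is aligned, because the initial $\Gamma_j$ are scalar matrices.

*Case 2: $\mathcal S$ has invertible slices and $\beta_{s_*}=1$.* Consider the vector iteration in which $a_s$ is the contraction of $\mathcal S$ with $a_{s-1},\ldots,a_{s-K+1}$. The map
$$(a_{s-K+1},\ldots,a_{s-1})\mapsto(a_{s-K+2},\ldots,a_s)$$
has Jacobian determinant equal, up to sign, to the determinant of a slice of $\mathcal S$. This is a nonzero polynomial, so the map preserves absolute continuity. Hence $r$ independent Gaussian starts give linearly independent vectors $a_{s,1},\ldots,a_{s,r}$ at every time, almost surely. Use such starts as the columns of the initial $A_j$, and take $\mathcal C^0=\mathcal I$.

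We claim that, through the last factor step of the sweep containing $s_*$, the core entering each factor step is diagonal and full. As long as this holds, the columns of $A_s$ are nonzero multiples of the $a_{s,i}$. Then $A_s$ and $\Gamma_s$ are invertible.

Up to update $s_*$, the claim follows from Proposition 6.2(c). Now take an update $s\ge s_*$ of the same sweep, in a mode $k<K$. If the core has diagonal $(c_i)$, then $(H_s)_{il}=c_ic_l\prod_j(\Gamma_j)_{il}$. The product includes the mode-$K$ matrix. That matrix dates from before $s_*$ and is scalar. So $H_s$ is diagonal and invertible, which proves the claim. The core step that ends this sweep gives an aligned state.

*Case 3: $\mathcal S$ has invertible slices and $\beta_{s_*}=\beta\in(0,1)$.* By continuity, the point from Case 2 is good through the given update if $\beta$ is replaced by any $\beta'$ close enough to one.

Multiply all the initial $A_j$ by $\tau>0$. Nothing before update $s_*$ changes, except that the $A_j$ are multiplied by scalars. Both $A_{[s_*]}$ and $A_{s_*}$ are multiplied by $\tau^e$, for an integer $e\ge1$. At time $s_*$, the terms of (7) and (8) that contain $\beta^2$ are therefore multiplied by $\tau^{2e}$.

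Up to nonzero scalar multiples of the core and of each matrix, this is the same as replacing $\beta$ by the $\beta'$ for which
$$\frac{\beta'}{1-\beta'}=\tau^e\frac{\beta}{1-\beta}.$$
All later steps have $\beta_s=1$ and are homogeneous in each argument. A large $\tau$ thus gives a good starting point. ∎

The next lemma compares a GLM update with a least squares update.

**Lemma 1.** Let $L\subset\mathbb X$ be a subspace.

(a) Suppose $\Theta'\in L$, $\|\Theta'\|=O(\sqrt n)$ and $e=\|P_L(\mathcal Y-f(\Theta'))\|=o(\sqrt n)$. Then $\ell$ has a unique maximizer $\Theta^+$ on $L$, and $\|\Theta^+-\Theta'\|\le Ce$.

(b) If $\|P_L\bar{\mathcal Y}\|=o(\sqrt n)$, then $\Theta^+$ exists and, for every tensor $\mathcal A$,
$$\|f'(0)\Theta^+-P_L\bar{\mathcal Y}\|\le C\big(\|P_L\bar{\mathcal Y}-\mathcal A\|+\|\mathcal A\|_4^2\big).$$

*Proof.* For $\Delta\in L$ with $\|\Delta\|\le\sqrt n$, Proposition 6.1(c) gives $\ell(\Theta'+\Delta)-\ell(\Theta')\le e\|\Delta\|-c\|\Delta\|^2$. Strict concavity then gives (a).

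For (b), take $\Theta'=P_L\bar{\mathcal Y}/f'(0)$, so that $e\le\|h(\Theta')\|$. The function $h$ is Lipschitz and satisfies $|h(x)|\le Cx^2$. Hence $e=o(\sqrt n)$, and $e$ is bounded by the right side of the claim. ∎

*Proof of Proposition 6.4.* We first choose a representation of the actual iterates. Begin with $\mathcal C^0$ and $U_j=\Xi_j$ for $j\le0$. When an update at time $s$ produces $\Theta^+$, apply (3) or (4) to the current representation with $f'(0)\Theta^+/\sigma_s$ in place of $\mathcal T$. Since $\Theta^+$ lies in the subspace being searched, the result represents a positive multiple of $\Theta^+$.

We argue by induction, with one additional claim. If $\beta_s=0$, the cores produced at time $s$ differ from those of the noise path by $O_P(m_s)$.

For factors already constructed, (9) and Proposition 6.2 give
$$U_j^TU_j=\Gamma_j+o_P(1),\qquad U^{*T}U_j=m_j\big(A_j+o_P(1)\big),\qquad U_j=\Xi_j+O_P(m_j). \tag{11}$$
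The middle relation uses $p^{-1/2}=o(m_j)$ for $j\ge1$, and it is exact for $j\le0$.

Write $\mathcal R$ as a combination of unit rank-one tensors with total weight $\|\mathcal R\|_*$. By (5) and Hölder's inequality, contracting $\mathcal R$ with noise-path factors in $q$ different modes leaves a tensor of norm $O_P(\epsilon p^{-q/2})$. Now expand the last relation in (11) and use $m_j\ge p^{-1/2}$. Contracting $\mathcal R$ with any set of current factors $U_j$ leaves a tensor of norm $o_P(\prod_jm_j)$.

*Factor update.* Let $V=U_{[s]}\mathcal C_{(k)}^T$, so that $V^TV=H_s+o_P(1)$. Split $\bar{\mathcal Y}_{(k)}V/\sigma_s$ according to Proposition 6.1(b), and note that $\Lambda m_{s-1}\cdots m_{s-K+1}/\sigma_s=m_s$.

- The signal contributes $m_sU^*A_s+o_P(m_s)$, by (11).
- The remainder $\mathcal R$ contributes $o_P(m_s)$.
- The noise contributes $(1-m_s)\mathcal T_{(k)}V$, where $\mathcal T=\mathcal N/\sqrt p$.

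If $\beta_{s-1}=0$, the induction hypothesis and $\|\mathcal T\|_\sigma\le C$ give $\mathcal T_{(k)}V=\Xi_s+O_P(m_{s-1})$, and $m_{s-1}=o(m_s)$. If $\beta_{s-1}>0$, then $m_s\to1$, and both the noise term and $(1-m_s)\Xi_s$ are $o_P(1)$. In either case,
$$\bar{\mathcal Y}_{(k)}V/\sigma_s=(1-m_s)\Xi_s+m_sU^*A_s+o_P(m_s). \tag{12}$$

Under A1, the left side is exactly $U_s$. Under A2 and A3 we must account for the link. The projection $P_L\bar{\mathcal Y}$ has unfolding $\bar{\mathcal Y}_{(k)}V(V^TV)^{-1}V^T$ and norm $O_P(\sigma_s)$. Form $\mathcal A$ from it by keeping its core and deleting the $o_P$ terms of (9) and (12) from its factors. Then $\|P_L\bar{\mathcal Y}-\mathcal A\|=o_P(\sigma_sm_s)$.

Apply (5) to the coordinate vectors, and use Proposition 6.1(d). This gives $\|\Xi_j\|_4=O_P(d^{-1/4})$, and so $\|\mathcal A\|_4^2=O_P(\sigma_s^2/\sqrt n)$. Lemma 1(b) yields
$$\|f'(0)\Theta^+-P_L\bar{\mathcal Y}\|/\sigma_s=o_P(m_s)+O_P(\sigma_s/\sqrt n)=o_P(m_s). \tag{13}$$
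When $\beta_s>0$, the last equality follows from the hypothesis on $\sigma_s$. When $\beta_s=0$, it follows from $\sigma_s/\sqrt n\sim\sqrt{p/n}\le1/p$.

Equations (12) and (13) prove (9). The new core is $\mathcal C\times_k\operatorname{adj}(V^TV)$, so both claims about it follow from (11).

*Core update.* We split $\bar{\mathcal Y}\times\{U_j^T\}/\sigma_s$ in the same way. The signal and the remainder together give $m_s^2\big(\mathcal S\times\{A_j^T\}+o_P(1)\big)$. The noise gives $(1-m_s)\mathcal T\times\{U_j^T\}$, for which there are three cases.

- If $\beta_s=0$, it equals $\mathcal J_s+O_P(m_s)$.
- If $\beta_s=1$, it is $o_P(1)$.
- If $0<\beta_s<1$, the earlier factors are $\Xi_j+o_P(1)$. Proposition 6.2(a) gives $U^{*T}\mathcal T_{(K)}\Xi_{[s]}=o_P(1)$. By (9), the noise term is $(1-\beta_s)^2\mathcal J_s+o_P(1)$.

The argument for (13) applies unchanged to $L_0$. Multiplying by the adjugate Gram matrices gives (8) up to $o_P(1)$, and gives the additional claim when $\beta_s=0$. Nondegeneracy ensures that every iterate has rank $r$ with probability tending to one. ∎

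*Proof of Proposition 6.5.* Here $\mu_1\asymp(d/p)^{K/2}\to\infty$, so Proposition 6.3(b) applies. For $s<K$ we have $\sigma_s\asymp\sqrt n\,p^{-(K-s)/2}=o(\sqrt n)$. Proposition 6.4 therefore handles the first $K-1$ updates.

At update $K$, the search space $L$ consists of the tensors in $\mathbb X$ whose mode-$K$ unfolding has its rows in the span of the columns of
$$V=U^*_{[K]}B^T+o_P(1),\qquad B=\mathcal C_{(K)}A_{[K]}^T ,$$
where $\mathcal C$ is the limit core. The matrix $\mathcal S_{(K)}B^T=A_K$ is invertible. Up to an event of arbitrarily small probability, $B$ lies in a fixed compact set of matrices with this property.

Consider the function of a core $\mathcal D$ given by
$$\mathbb E\big[b(\langle\mathcal D,z\rangle)-f(\lambda_0\langle\mathcal C^*,z\rangle)\langle\mathcal D,z\rangle\big].$$
It is strictly convex and minimal at $\lambda_0\mathcal C^*$, hence coercive. It has a unique minimizer among the cores of the form $\mathcal D_{(K)}=WB$, with $W\in\mathbb R^{r\times r}$. This $W$ is continuous in $B$ and satisfies
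$$\Psi(\mathcal D)_{(K)}B^T=\lambda_0\mathcal S_{(K)}B^T=\lambda_0A_K . \tag{14}$$

Suppose $x^TW=0$. Then $x^Tz_K$ is independent of $(\langle\mathcal D,z\rangle,z_1,\ldots,z_{K-1})$, so $x^T\Psi(\mathcal D)_{(K)}=0$. By (14), $x=0$. Thus $W$ is invertible, uniformly on the compact set.

Let $\Theta'\in L$ have unfolding $\sqrt n\,U_K^*WV^T$. It is within $o_P(\sqrt n)$ of $\sqrt n\,\mathcal D\times\{U_k^*\}$. By Proposition 6.1(b) and (e),
$$P(\mathcal Y-f(\Theta'))=\sqrt n\,\big(\lambda_0\mathcal S-\Psi(\mathcal D)\big)\times\{U_k^*\}+\mathcal N+o_P(\sqrt n).$$
The projection of the first term onto $L$ is $o_P(\sqrt n)$, by (14). That of $\mathcal N$ is $O(\sqrt p)$. Lemma 1(a) shows that the update is within $o_P(\sqrt n)$ of $\Theta'$. Its new factor is $\sqrt n\,(U_K^*W+o_P(1))$, so it has rank $r$ and $\omega_K\to1$. ∎

*Proof of Proposition 6.6.* We use the error-bound method for block iterations (Luo and Tseng, 1993).

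Let $\Theta$ be feasible and $\Delta=\Theta-\Theta^*$. Then $\ell(\Theta)-\ell(\Theta^*)=\langle\mathcal N,\Delta\rangle-D(\Delta)$, where $D$ is the Bregman remainder. By Proposition 6.1(a) and (c),
$$|\langle\mathcal N,\Delta\rangle|\le C\sqrt p\,\|\Delta\|,\qquad c\min\{\|\Delta\|^2,\Lambda\|\Delta\|\}\le D(\Delta)\le C\|\Delta\|^2. \tag{15}$$
The lower bound uses curvature for $\|\Delta\|\le\Lambda$ and convexity beyond that radius.

So $-\ell$ is coercive on the closed feasible set. An MLE exists, and every MLE lies within $C\sqrt p$ of $\Theta^*$. Every block maximizer exists too, because each search space consists of feasible tensors.

The core update of sweep $t_0$ does at least as well as the projection of $\Theta^*$ onto its search space. That projection is within $C\eta\Lambda$ of $\Theta^*$. By (15) and monotonicity, all later iterates lie within $C(\eta\Lambda+\sqrt p)$ of $\Theta^*$. For small $\eta_0$, every feasible tensor in this ball has rank $r$, and the nonzero singular values of its unfoldings are of order $\Lambda$.

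Take feasible $\Theta,\Theta'$ in this ball, and now put $\Delta=\Theta'-\Theta$. Each factor space of $\Theta'$ is the graph of a linear map $E_k$ over the corresponding factor space of $\Theta$. This map has range in $\mathbb X_k$ and norm at most $C\|\Delta\|/\Lambda$. With $\mathcal E_0=P_{L_0(\Theta)}\Delta$, we have $\Theta'=(\Theta+\mathcal E_0)\times\{I+E_k\}$. Therefore
$$\Delta=\mathcal E_0+\sum_k\Theta\times_kE_k+\mathcal E',\qquad\|\mathcal E'\|\le C\|\Delta\|^2/\Lambda,$$
where $\mathcal E'\in\mathbb X$ has bounded rank.

Also $\|P\nabla\ell(\Theta)\|_\sigma\le C(\eta_0\Lambda+\sqrt p)$. For small $\eta_0$ and large $p$, the contribution of $\mathcal E'$ is absorbed by the curvature, giving
$$\ell(\Theta')-\ell(\Theta)\le\Big\langle\nabla\ell(\Theta),\ \mathcal E_0+\sum_k\Theta\times_kE_k\Big\rangle-c\|\Delta\|^2. \tag{16}$$
If $\Theta$ is an MLE, the inner product vanishes. This proves uniqueness, as well as
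$$\ell(\hat\Theta)-\ell(\Theta')\ge c\|\hat\Theta-\Theta'\|^2. \tag{17}$$

Next take $\Theta=\Theta^{(t)}$ and $\Theta'=\hat\Theta$, with $t>t_0$. Let $\delta_t^2$ be the sum of the squared step lengths in sweep $t$, and let $\Theta_k$ be the iterate after its mode-$k$ update. Block optimality gives
$$\langle\nabla\ell(\Theta),\mathcal E_0\rangle=0,\qquad\langle\nabla\ell(\Theta_k),\Theta_k\times_kE_k\rangle=0 .$$
We have $\|\Theta-\Theta_k\|\le C\delta_t$, and the gradient is Lipschitz. The inner product in (16) is therefore at most $C\delta_t\|\Delta\|$.

Thus the gap $g_t=\ell(\hat\Theta)-\ell(\Theta^{(t)})$ satisfies $g_t\le C\delta_t^2$. Each exact block maximization gains at least $c$ times its squared step length, so $\delta_t^2\le C(g_{t-1}-g_t)$. Together these give $g_t\le\rho^2g_{t-1}$ for a constant $\rho<1$. Since $g_{t_0}\le C\Lambda^2$, (17) completes the proof. ∎

## 7 Discussion and future work

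The results explain why the cold start works in the regime of constant effect size, and they locate the point at which it stops working quickly. Above the exponent $K-1$, one random start reaches the global MLE. Between $K/2$ and $K-1$, a spectral start is provably faster in the Gaussian model.

Several questions remain open. The order, rank and core are fixed here, so growing condition numbers are not covered. We do not resolve the window $\Lambda^2=p^{K-1+o(1)}$ for an unbounded number of sweeps. Theorem 4.3 does not exclude success after more than $p^{K-1}/\Lambda^2$ sweeps. We also do not know whether invertible slices are needed when $s>1$.

Poisson responses fall outside the theory because their variance function is unbounded. For binary responses, the main remaining regime has both $\lambda$ and $p/d$ bounded away from zero. The nonlinear terms in (10) then survive projection, and it is unknown whether they can create traps like the one in Proposition 4.1.
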